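# Shallow ReLU Networks as Coalescing Splines: Label Noise, Effective Width, & Generalization without Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide ReLU network trained to interpolate noisy low-dimensional data generalizes poorly. Known nonparametric guarantees therefore stop training early, add a penalty, or assume properties of the point that training reaches. We show that stochastic training can make all three unnecessary. We view a shallow network with one periodic input as a spline, and follow its breakpoints from a balanced initialization through one pass of continuous-time stochastic gradient descent. The gaps between neighboring breakpoints behave like critical branching processes, and nearly all of them close permanently. With noise variance $\sigma^2$ and step sizes $\eta_k$, the expected number of distinct surviving neurons is $(1+o(1))\,8\pi^2/(\sigma^2\sum_k\eta_k^2)$, independently of the initial width. This happens even though the tangent kernel is asymptotically unchanged. At a suitable initialization scale, the network learns every Lipschitz target from $N$ samples at the minimax rate $N^{-2/3}$, up to logarithms. It keeps this rate however long unregularized gradient descent continues to lower the training loss.

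## 1 Introduction

Why does a network with far more neurons than datapoints not overfit? Sahs et al. [1] approached this question by rewriting shallow univariate ReLU networks as splines. They showed, as did Williams et al. [2], that training at a large initialization scale selects a smooth interpolant. They also observed that datapoints can attract breakpoints, which then travel in clusters, and asked what regularization the breakpoint dynamics induce.

With noisy labels, selecting a good interpolant is not enough, since both kernel-regime and minimum-norm interpolants are inconsistent [3, 4]. Optimal rates are known with a penalty [3], with early stopping [5], or under assumptions on the solution found [6]. Can training remove the capacity to fit the noise while keeping the capacity to fit the signal?

We prove that it can. When samples are presented one at a time, each datapoint catches the nearby breakpoints that move toward it, and neurons caught together never separate. We compute how many neurons survive, and show that the initialization scale sets this number.

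**Main Contributions**

- *One Pass Fits the Signal.* The network reaches uniform error $N^{-1/3}$, up to logarithms, while each neuron moves by a vanishing relative amount.
- *A Sharp Law for the Effective Width.* During the same pass the neurons merge into about $8\pi^2/(\sigma^2\sum_k\eta_k^2)$ groups in expectation. This is far fewer than $N$.
- *Minimax Generalization at All Later Times.* Further training cannot overfit. To our knowledge, this is the first near-minimax nonparametric guarantee for an unpenalized, overparameterized ReLU network that follows training from initialization and needs no stopping rule.

## 2 Theoretical Results

### 2.1 ReLU Nets as Periodic Splines

Let $z(x)=(\cos x,\sin x)$ for $x\in\mathbb T=\mathbb R/2\pi\mathbb Z$, and consider

$$f(x)=\sum_{i=1}^H v_i\,(w_i\cdot z(x))_+,\qquad w_i\in\mathbb R^2,\quad v_i\in\mathbb R .$$

On $0<x<\pi$, the function $f(x)/\sin x$ is the univariate network of [1], without output bias, in the variable $\cot x$. Working on the whole circle removes boundary effects. A neuron with $w_i=|w_i|z(\theta_i)$ has *direction* $\theta_i$ and *breakpoints* $\theta_i\pm\pi/2$. Between breakpoints, $f$ is a linear combination of $\cos x$ and $\sin x$.

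**Data.** We observe $y_k=f^*(x_k)+\xi_k$ for $0\le k<N$, with $x_k$ i.i.d. uniform. The noise is i.i.d., independent of the inputs, centered and bounded by $1$, with variance $\sigma^2>0$. The training loss is $\ell(f)=\frac1{2N}\sum_k(f(x_k)-y_k)^2$.

The target is $1$-Lipschitz and bounded by $1$. We take it to be $\pi$-periodic, since $f(x)-f(x+\pi)$ is a sinusoid for every network. Lipschitz regression with uniform inputs on $[0,1]$ reduces to this setting: send an input $t$ to one of $\pm\pi t/2$, $\pi\pm\pi t/2$ at random.

**Initialization.** Let $H$ be even and let $\alpha>0$ be the *initialization scale*. For each of $H/2$ equally spaced directions $a$ and each sign $s=\pm1$, there is one neuron with

$$w=\alpha H^{-1/2}z(a),\qquad v=s\,\alpha H^{-1/2}.$$

The initial function is zero, and every neuron is *balanced*, meaning $v=s|w|$.

Two neurons are *merged* if their parameter vectors $(w,v)$ are positive multiples of each other. A group of merged neurons computes the same function as a single neuron. The *effective width* is the number of groups.

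### 2.2 Stochastic Gradient Flow: Datapoints Catch Breakpoints

We use the continuous-time form of SGD studied by Latz [7], with deterministic switching times. For $k=0,\dots,N-1$, both layers follow the gradient flow of the $k$-th sample's loss for time $\eta_k$:

$$\dot w_i=r\,v_i\,z(x_k)\,[\![w_i\cdot z(x_k)>0]\!],\qquad \dot v_i=r\,(w_i\cdot z(x_k))_+,\qquad r=y_k-f(x_k). \tag{1}$$

Here $[\![\cdot]\!]$ is the indicator, and inactive neurons stay at rest. Let $f_k$ be the network after $k$ steps, and let $H_{\rm eff}$ be the effective width after all $N$ steps.

Throughout, $\Lambda=\log H$ and

$$\eta_k=\frac{1-k/N}{\alpha^2N^{1/3}},\qquad H\ge N,\qquad N^{1/3}\Lambda^{12}\le\alpha^2\le N^{2/3}\Lambda^{-2}. \tag{2}$$

Thus the step size decays linearly to zero, and every polynomial width is allowed. All statements are for large $N$. Constants depend only on $\sigma$, and $o(1)$ terms are uniform in the target, $H$ and $\alpha$.

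For $\tau\in\mathbb R$, define a nondecreasing circle map $\Phi_\tau$. It fixes $\psi$ when $\cos\psi\le0$, and for $|\psi|<\pi/2$ it is given by

$$\tan\frac{\Phi_\tau(\psi)}2=\operatorname{clip}_{[-1,1]}\Big(e^{-\tau}\tan\frac\psi2\Big).$$

**Lemma 1.** *During step $k$ the residual keeps its sign and does not grow, and every neuron stays balanced with the same sign $s$. If $A_k$ is the integral of $r$ over the step, each direction is updated by*

$$\theta-x_k\ \longmapsto\ \Phi_{sA_k}(\theta-x_k).$$

When $sA_k<0$, this map collapses two short arcs to points, and we say that the neurons in them are *caught*. Their breakpoints reach $x_k$ and stop there. This is a one-sample version of the attracting datapoints of [1, 2].

### 2.3 One Pass Fits the Signal

**Theorem 1.** *With probability at least $1-H^{-2}$, every $w_i$ stays within distance $\Lambda^6\alpha^{-2}|w_i(0)|$ of its initial value at all steps of the pass, and*

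$$\|f_N-f^*\|_\infty\le C\Lambda^4N^{-1/3}.$$

This is lazy training in the usual sense [8]: the tangent kernel, divided by $\alpha^2$, changes by $o(1)$ uniformly. The next result shows that its rank nevertheless collapses.

### 2.4 Effective Width: Gaps as Critical Branching Processes

**Theorem 2.** *The effective width after one pass satisfies*

$$\mathbb E H_{\rm eff}=(1+o(1))\,\frac{8\pi^2}{\sigma^2\sum_k\eta_k^2}=(1+o(1))\,\frac{24\pi^2\alpha^4}{\sigma^2N^{1/3}}.$$

Intuitively, two neighboring neurons of the same sign at angular distance $D$ move almost identically unless the sample activates only one of them. That has probability $D/\pi$, and then the gap changes by about $\pm\eta_k\xi_k$. The gap is therefore nearly a martingale with variance $\sigma^2\eta_k^2D/\pi$ per step, like Feller's branching diffusion [9]. It survives with probability about $2\pi D/(\sigma^2\sum_k\eta_k^2)$, and the initial gaps of the two signs add up to $4\pi$. The main difficulty is that the neurons are learning at the same time, which gives the gaps a drift.

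**Implications.** Doubling the width halves the initial gaps and leaves the number of survivors unchanged. Noisier labels or larger steps leave fewer survivors. As $\alpha$ crosses the range (2), the effective width grows from about $N^{1/3}$ to almost $N$, while the bound of Theorem 1 stays the same.

*Related Work.* Small initializations align neurons along a few directions [10]. For a linear data model this is known to prevent interpolation [11]. Chen et al. [12] observed that networks with duplicated neurons form invariant sets, and gave conditions under which gradient noise makes such sets attractive. That idea is the closest to ours, although they do not count survivors or bound the risk. For noisy SGD with weight decay, [13, 14] bound the effective width in a mean-field limit. In one dimension their bounds are of order $N$, which is enough to interpolate.

### 2.5 A Spline Explanation for Generalization without Early Stopping

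Let $\mathcal G_m$ be the set of networks with at most $m$ neurons and arbitrary weights, and let $\bar f=\operatorname{clip}_{[-1,1]}f$.

**Theorem 3.** *We have*

$$\mathbb E\sup_{f\in\mathcal G_{H_{\rm eff}}}\Big[\|\bar f-f^*\|_{L^2}^2-32\big(\ell(f)-\ell(f_N)\big)_+\Big]\le C\,\frac{\alpha^4\log N}{N^{4/3}}.$$

**Corollary 1.** *After the first pass, continue training both layers on the same data by gradient descent or minibatch SGD, with arbitrary step sizes and no time limit. Let $\mathcal I$ be the set of iterates whose training loss is at most $\ell(f_N)$. Then*

$$\mathbb E\sup_{f\in\mathcal I}\|\bar f-f^*\|_{L^2}^2\le C\,\frac{\alpha^4\log N}{N^{4/3}}\longrightarrow0 .$$

*At $\alpha^2=N^{1/3}\Lambda^{12}$ the bound is at most $CN^{-2/3}\log^{25}H$. The same holds for limits of such runs, including gradient flows obtained by letting the step size vanish.*

The rate $N^{-2/3}$ is minimax for Lipschitz regression in one variable [15].

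The architecture itself can almost surely interpolate the data. Indeed, the functions $w\mapsto(w\cdot z(x_k))_+$ have distinct kinks, so they are linearly independent, and $N$ neurons suffice. For $H\gg N^2$, the initial partition is even *lonely* in the sense of [1] with high probability: each piece contains at most one datapoint. Training removes this capacity.

**Comparison with [6].** Qiao et al. prove a near-optimal rate without a penalty for a smoother target class, in the interior of the input interval. Their result concerns twice differentiable solutions that are stable under a large step size, and it assumes that training finds one with loss below that of the target. It applies to ordinary gradient descent from any initialization that meets this assumption. We fix the initialization and the first pass, and prove that a good fit is reached. Later step sizes may be arbitrarily small.

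**Conclusions.** Breakpoint dynamics can regularize by permanently reducing the number of knots, and the initialization scale sets the strength of the effect.

Our results are asymptotic and one-dimensional, and we report no experiments. They rely on exact balance and on stopping a breakpoint at the datapoint during the first pass. The proofs also cover the closed-form update with $A_k=\eta_k(y_k-f_k(x_k))$, which costs $O(H)$ operations per step. They do not cover a first pass made with ordinary Euler steps, which overshoot the datapoint and do not merge neurons exactly. Whether approximate merging gives similar protection remains open.

## 3 Proofs of Theoretical Results

We write $\lesssim$ for inequality up to a constant, $\|\cdot\|$ for the supremum norm, and $\|g\|_{\rm Lip}=\|g\|+\|g'\|$. Integrals over $\mathbb T$ and convolutions use the uniform probability measure. Expectation given the first $k$ samples is $\mathbb E_k$, and $e_k=f_k-f^*$. Set

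$$\varepsilon=N^{-1/3},\quad L=\alpha^2\varepsilon,\quad \eta=\eta_0=\varepsilon^2/L,\quad d=\Lambda^6/\alpha^2,$$

$$\gamma_k=\alpha^2\eta_k,\quad t_{jk}=\sum_{j\le i<k}\gamma_i,\quad \omega_{jk}=\varepsilon(1+t_{jk})^{1/2}.$$

Condition (2) gives

$$L\ge\Lambda^{12},\quad \varepsilon\le\Lambda^{-14},\quad \eta+H^{-1}\lesssim d,\quad \Lambda^6d\le\varepsilon,\quad \eta N\ge\Lambda^2,\quad \gamma_k\le\varepsilon\le\omega_{jk}\le2 .$$

Comparison with integrals shows that $\sum_{j\le i<k}\gamma_i(1+t_{ik})^{-p}$ is $O(\Lambda)$ for $p=1$ and $O((1+t_{jk})^{1/2})$ for $p=1/2$. The same holds with $t_{0i}$ in place of $t_{ik}$.

### 3.1 Stochastic Gradient Flow

*Proof of Lemma 1.* Equation (1) conserves $v_i^2-|w_i|^2$ and gives

$$\dot r=-r\sum_{i\text{ active}}\big(v_i^2+(w_i\cdot z(x_k))^2\big). \tag{3}$$

So $r$ keeps its sign and does not grow. Since $|\dot w_i|\le|r||w_i|$, no neuron vanishes, and signs are preserved. Put $U=\sqrt H\,w/\alpha$. In the variable $\tau=s\int r\,dt$, the neurons decouple:

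$$dU/d\tau=|U|\,z(x_k)\,[\![U\cdot z(x_k)>0]\!]. \tag{4}$$

The angle $\psi=\theta-x_k$ of an active neuron solves $d\psi/d\tau=-\sin\psi$ until it reaches $\pm\pi/2$, where it stays. The solution is $\Phi_\tau$. ∎

### 3.2 One Pass Fits the Signal

We compare training with its linearization. The error $e_k$ fluctuates too much for the nonlinear terms to be summed in absolute value, so we use their cancellation over time.

**The tangent kernel.** Let $\varphi=(\cos)_+$. Its second derivative is a finite measure, and its spectrum is $\mathcal N=2\mathbb Z\cup\{\pm1\}$. The gradient of $U\mapsto|U|(U\cdot z(x))_+$ at $z(a)$ is

$$G_x(a)=2\varphi(x-a)z(a)-\varphi'(x-a)z'(a).$$

For a finite signed measure $h$ and a bounded map $q:\mathbb T\to\mathbb R^2$, define

$$Bh(a)=(\varphi*h)(a)\,z(a)+(\varphi'*h)(a)\,z'(a),\qquad Jq(x)=\int_{\mathbb T}G_x(a)\cdot q(a)\,da .$$

Then $B\delta_x(a)=z(x)[\![\cos(x-a)>0]\!]$. The function $Jq$ has spectrum in $\mathcal N$, and $\|Jq\|_{\rm Lip}\lesssim\|q\|$.

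The operator $K=JB$ is convolution with $2\varphi*\varphi-\varphi'*\varphi'$. Its eigenvalues $\lambda_n=(2+n^2)|\hat\varphi_n|^2$ vanish off $\mathcal N$, and

$$\lambda_0=\frac2{\pi^2},\qquad\lambda_{\pm1}=\frac3{16},\qquad\lambda_n=\frac{n^2+2}{\pi^2(n^2-1)^2}\quad(n\text{ even}).$$

Let $S_{jk}=\prod_{j\le i<k}(1-\gamma_iK)$.

**Lemma 2.** *Let $S=S_{jk}$, $t=t_{jk}$ and $\chi_m=(1+t)^{-m/2}\log(2+t)$. For bounded $h$, and for Lipschitz $g$ with spectrum in $\mathcal N$,*

$$\|BSh\|\lesssim\chi_1\|h\|,\qquad\|KSh\|\lesssim\chi_2\|h\|,$$

$$\|Sg\|\lesssim\chi_1\|g\|_{\rm Lip},\qquad\|BSg\|\lesssim\chi_2\|g\|_{\rm Lip},\qquad\|KSg\|\lesssim\chi_3\|g\|_{\rm Lip}.$$

*Proof.* Let $I$ have Fourier multiplier $(1+\mathrm in)^{-1}[\![n\in\mathcal N]\!]$. Then $g=I(g+g')$. Convolution with $\varphi$ or $\varphi'$ is $I$ followed by convolution with a finite measure. So it suffices to bound the $L^1$ norm of the kernel of $I^mS$ by $C\chi_m$ for $m=1,2,3$.

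Consider the even frequencies of one sign with $2^p\le|n|<2^{p+1}$. There the multiplier of $S$ is monotone and at most $e^{-ct4^{-p}}$. Hence the multiplier of $I^mS$ has supremum and variation $O(2^{-pm}e^{-ct4^{-p}})$. Dirichlet kernels of length at most $2^p$ have $L^1$ norm $O(p+1)$. Summation by parts therefore gives the bound

$$C\sum_p(p+1)2^{-pm}e^{-ct4^{-p}}\lesssim\chi_m.$$

The frequencies $0,\pm1$ contribute $O(e^{-ct})$. ∎

In particular, $\|S_{0k}f^*\|\le C_0$ for an absolute constant $C_0$.

*Proof of Theorem 1.* Put $\rho_k=A_k/\eta_k$ and $P_k=\sum_{i<k}\gamma_i\rho_i\delta_{x_i}$. For the neuron with initial direction $a$ and sign $s$, put

$$u_k=s\alpha^2(U_k-z(a)),\qquad q_k=u_k-BP_k(a),\qquad n_k=q_{k+1}-q_k .$$

Thus $q_k$ is the nonlinear part of the scaled displacement. When applying $J$ to $q_k$, we average over the two signs and extend piecewise constantly in $a$.

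Call a time $k$ *good* if, for all neurons,

$$\text{(i) }|q_k-q_j|\le\Lambda^2\omega_{jk}\ \text{ for all }j\le k,\qquad\text{(ii) }|u_k|\le\Lambda^6,\qquad\text{(iii) }\|e_k\|\le C_0+1 .$$

Let $T_0$ be the first time that is not good, or $N+1$ if there is none. Condition (ii) says that $|U_k-z(a)|\le d$.

**Step 1: Local expansions.** For $k<T_0$, the sum in (3) is $O(\alpha^2)$ throughout the step, so

$$\rho_k=\xi_k-e_k(x_k)+O(\varepsilon). \tag{5}$$

Hence $\mathbb E_k[\rho_k\delta_{x_k}]$ has density $-e_k+\zeta_k$ with $\|\zeta_k\|\lesssim\varepsilon$. Let $\nu_k=\rho_k\delta_{x_k}+e_k-\zeta_k$ be the centered measure. For $k\ge T_0$, set $\nu_k=0$.

Suppose that $k\le T_0$ and that (i) and (ii) hold at $k$. The network is $\alpha^2$ times the average of $s|U|(U\cdot z(x))_+$ over neurons. Expand each term around $z(a)$. The constant terms cancel between the two signs. The remainder is $O(d^2)$, except for an $O(d)$ fraction of the neurons, where it is $O(d)$. The total remainder is thus $O(\alpha^2d^2)=O(\varepsilon)$.

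Since $G_x$ and $B\delta_{x'}$ have bounded variation in $a$, replacing grid averages by integrals costs $O((t_{0k}+\Lambda^2)/H)=O(\varepsilon)$. Therefore

$$f_k=KP_k+Jq_k+R_k,\qquad\|R_k\|\lesssim\varepsilon. \tag{6}$$

Similarly, the $x$-derivative of each term changes by $O(d)$, except for an $O(d)$ fraction where it changes by $O(1)$. So

$$\|e_k'\|\lesssim\Lambda^6. \tag{7}$$

For $k<T_0$, integrating (4) gives

$$u_{k+1}-u_k=\gamma_k\rho_k|U_k|\,B\delta_{x_k}(\theta)+O\big(\gamma_k\eta+\gamma_k[\![\,|U_k\cdot z(x_k)|\le C\eta\,]\!]\big),$$

where $\theta$ is the current direction. It follows that

$$|n_k|\lesssim\gamma_k,\qquad\mathbb E_k|n_k|^2\lesssim\gamma_k^2d. \tag{8}$$

Next, $(Bh)'(a)=\frac1{2\pi}\big(h(a+\tfrac\pi2)+h(a-\tfrac\pi2)\big)z'(a)$. For continuous $h$, let $\Gamma_a(h)$ be the derivative at $z(a)$ of $U\mapsto|U|\,Bh(\arg U)$. It is linear in $h$, with norm $O(\|h\|)$. Taylor expansion and (7) give

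$$\mathbb E_kn_k=-s\eta_k\Gamma_a(e_k)u_k+O\big(\gamma_k(\eta+\varepsilon d+\Lambda^6d^2)\big)=-s\eta_k\Gamma_a(e_k)u_k+O(\gamma_k\varepsilon^2). \tag{9}$$

**Step 2: Noise estimates.** Let $P^\nu_k=\sum_{m<k}\gamma_mS_{m+1,k}\nu_m$ and $Z_k=KP_k^\nu$. We claim that, with probability at least $1-H^{-2}$, the following hold for all neurons and all $j<k\le N$, where $t=t_{jk}$ and $\omega=\omega_{jk}$:

$$|B(P^\nu_k-P^\nu_j)(a)|\lesssim\Lambda^2\omega^{1/2}, \tag{10}$$

$$\Big\|\sum_{j\le i<k}\gamma_iZ_i\Big\|\lesssim Y(t):=\Lambda\varepsilon^{1/2}\,t\,(1+t)^{-1/4}, \tag{11}$$

$$\|Z_N\|\lesssim\Lambda\varepsilon,\qquad\Big|\sum_{j\le i<\min(k,T_0)}(n_i-\mathbb E_in_i)\Big|\lesssim\Lambda\omega. \tag{12}$$

We use Freedman's inequality [16]: a martingale starting at zero, with increments at most $b$ and total conditional variance at most $V$, exceeds $C(\sqrt{V\Lambda}+b\Lambda)$ in absolute value with probability at most $H^{-10}$.

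For deterministic $g$, the variable $\int g\,d\nu_m$ is $O(\|g\|)$ and has conditional variance $O(\|g\|_{L^2}^2)$. We compute these variances by Parseval's identity. At frequency $n$, the multiplier of $1-S_{jk}$ is at most $\min(1,\lambda_nt)$, and that of $\sum_{j\le m<k}\gamma_mS_{m+1,k}^2$ is at most $\min(t,1/\lambda_n)$.

For (10), the coefficient of $\gamma_m\nu_m$ is $BS_{m+1,k}$ if $m\ge j$, and $B(S_{jk}-1)S_{m+1,j}$ if $m<j$. The multipliers in $B$ have modulus at most $\lambda_n^{1/2}$. Hence

$$V\lesssim\varepsilon\sum_n\min(1,\lambda_nt)\lesssim\omega,\qquad b\lesssim\varepsilon\Big(1+\sum_n\lambda_n^{1/2}\min(1,\lambda_nN)\Big)\lesssim\Lambda\varepsilon .$$

For (11), the coefficient telescopes to $1-S_{m+1,k}$ if $m\ge j$, and to $(1-S_{jk})S_{m+1,j}$ if $m<j$. Hence

$$V\lesssim\varepsilon\sum_{n\in\mathcal N}\min(1,\lambda_nt)^2\Big(t+\frac1{\lambda_n}\Big)\lesssim\frac{\varepsilon t^2}{(1+t)^{1/2}},\qquad b\lesssim\frac{\varepsilon t}{(1+t)^{1/2}} .$$

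For $Z_N$, linear decay of the step size gives $\gamma_m\lesssim\varepsilon^2t_{mN}^{1/2}$. The kernel of $KS_{m+1,N}$ has supremum $O((1+t_{mN})^{-1/2})$ and squared $L^2$ norm $O((1+t_{mN})^{-3/2})$. So $b\lesssim\varepsilon^2$ and $V\lesssim\Lambda\varepsilon^2$. For the last sum in (12), estimate (8) gives $b\lesssim\varepsilon$ and $V\lesssim\omega^2$.

Finally, $S_{m+1,k}\nu_m$ has total variation $O(N)$ and the kernel of $K$ is Lipschitz, so each $Z_k$ is $O(N^2)$-Lipschitz. It therefore suffices to check the supremum norms on a grid of mesh $N^{-3}$. A union bound over $O(H^5)$ martingales proves the claim.

We work on this event from now on. Taking one term in (11), and using (12) for $k=N$, gives $\|Z_k\|\lesssim\Lambda\varepsilon^{1/2}$ for all $k$.

**Step 3: Condition (i) implies (ii) and (iii).** Suppose that $k\le\min(T_0,N)$ and that (i) holds through time $k$. By (6), for $i<k$,

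$$P_{i+1}=(1-\gamma_iK)P_i+\gamma_i\big(f^*+\nu_i-(Jq_i+R_i-\zeta_i)\big).$$

Split $P=P^*+P^\nu+P^\circ$ according to the three forcing terms.

We have $f^*-KP_i^*=S_{0i}f^*$ and $P^*_{i+1}-P^*_i=\gamma_iS_{0i}f^*$. By Lemma 2,

$$\|B(P_k^*-P_j^*)\|\lesssim\Lambda W_{jk},\qquad W_{jk}:=\sum_{j\le i<k}\frac{\gamma_i}{1+t_{0i}}\lesssim\Lambda .$$

Put $E_j=KP_j^\circ+Jq_j$. Since $\sum_{i<j}\gamma_iKS_{i+1,j}=1-S_{0j}$,

$$E_j=S_{0j}Jq_j+\sum_{i<j}\gamma_iKS_{i+1,j}\big(J(q_j-q_i)-R_i+\zeta_i\big).$$

Lemma 2 and (i) give, for $j\le k$,

$$\|E_j\|\lesssim\Lambda^3\varepsilon\Big(1+\sum_{i<j}\frac{\gamma_i}{1+t_{ij}}\Big)\lesssim\Lambda^4\varepsilon .$$

Restarting the recursion at time $j$ gives

$$P_k^\circ-P_j^\circ=-\sum_{j\le i<k}\gamma_iS_{i+1,k}\big(E_j+J(q_i-q_j)+R_i-\zeta_i\big).$$

Another application of Lemma 2 yields

$$\|B(P_k^\circ-P_j^\circ)\|\lesssim\sum_{j\le i<k}\gamma_i\Big(\frac{\Lambda^5\varepsilon}{(1+t_{ik})^{1/2}}+\frac{\Lambda^3\omega_{jk}}{1+t_{ik}}\Big)\lesssim\Lambda^5\omega_{jk}.$$

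Together with (10) and (i), these estimates show that

$$|u_k-u_j|\lesssim\Lambda^5\omega_{jk}^{1/2}+\Lambda W_{jk}. \tag{13}$$

Taking $j=0$ proves (ii). Now (6) applies at time $k$ and gives

$$e_k=-S_{0k}f^*+Z_k+O(\Lambda^4\varepsilon), \tag{14}$$

which proves (iii).

**Step 4: Condition (i) cannot fail.** Let $j<k\le\min(T_0,N)$, and write $t=t_{jk}$ and $\omega=\omega_{jk}$. Estimates (13) and (14) hold at all times before $k$. By (9) and (12),

$$|q_k-q_j|\lesssim\Lambda\omega+\frac\varepsilon L\Big|\sum_{j\le i<k}\gamma_i\Gamma_a(e_i)u_i\Big|.$$

By (14), $\|e_i-Z_i\|\lesssim\Lambda^4(1+t_{0i})^{-1/2}$. So $e_i-Z_i$ contributes $O(\Lambda^{10}(1+t)^{1/2})$ to the sum.

For $Z_i$ we use the subdivision argument behind Young's integral [17]. Let

$$Q_{jk}=\sum_{j\le i<k}\gamma_i\Gamma_a(Z_i)(u_i-u_j).$$

Then $Q_{i,i+1}=0$, and for $j<m<k$,

$$Q_{jk}=Q_{jm}+Q_{mk}+\Gamma_a\Big(\sum_{m\le i<k}\gamma_iZ_i\Big)(u_m-u_j).$$

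By (11) and (13), the last term is $O(\Lambda^6\varepsilon t_{jk}+\Lambda W_{jk}Y(t_{jk}))$. Bisect the index interval repeatedly. There are $O(\Lambda)$ levels, $t_{jk}$ and $W_{jk}$ are additive over intervals, and $Y$ is increasing. Therefore $|Q_{jk}|\lesssim\Lambda^7\varepsilon t+\Lambda^3Y(t)$. The remaining term, with $u_j$ in place of $u_i$, is $O(\Lambda^6Y(t))$.

Since $\omega\le2$, both bounds are $O(\Lambda^7(1+t)^{1/2})$. Thus

$$|q_k-q_j|\lesssim(\Lambda+\Lambda^{10}/L)\,\omega\lesssim\Lambda\omega .$$

This proves (i) at time $k$, and Step 3 shows that $k$ is good. Hence $T_0=N+1$.

The displacement bound of the theorem is (ii). The error bound follows from (12), (14) and Lemma 2, because $t_{0N}\asymp\varepsilon^{-2}$. ∎

### 3.3 Gaps as Critical Branching Processes

On the event of Section 3.2, estimates (11) and (14) give $\|\sum_{i<k}\eta_ie_i\|\lesssim\Lambda^4/L$. They also give $\|e_k\|\lesssim\Lambda\varepsilon^{1/4}$ for $k\ge k_0:=\lceil\sqrt N\rceil$.

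Let $T$ be the first time $k$ that is not good or that violates

$$\Big\|\sum_{i<k}\eta_ie_i\Big\|\le\frac1\Lambda,\qquad [\![k\ge k_0]\!]\,\|e_k\|\le\frac1\Lambda , \tag{15}$$

with $T=N+1$ if there is none. Then $\mathbb P(T\le N)\le H^{-2}$.

Fix two neighboring neurons of sign $s$, with initial directions $a$ and $a+D_0$, where $D_0=4\pi/H$. By Lemma 1, their gap $D_k$ stays nonnegative, and it stays zero once it vanishes. There are $H$ such gaps, and $H_{\rm eff}$ is the number with $D_N>0$. Before time $T$ we have $D_k\lesssim d$.

**Lemma 3.** *Let $k<\min(T,N)$, $D=D_k$ and $\Delta=D_{k+1}-D_k$. Then:*

*(a) $|\Delta|\lesssim\eta_k$ and $\mathbb E_k\Delta^2\lesssim\eta_k^2D$.*

*(b) $\mathbb E_k\Delta=b_kD$, where $b_k=-s\eta_k(\varphi''*e_k)(a)+O(\eta_k\varepsilon)$.*

*If also $k\ge k_0$, then for some $c>0$:*

*(c) $\mathbb E_k\Delta^2\ge c\eta_k^2D$, and $\mathbb E_k\Delta^2=(\sigma^2/\pi+o(1))\,\eta_k^2D+O(\eta^2\min(D,\eta))$.*

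*(d) If $D\le c\eta_k$, the gap closes with conditional probability at least $c\eta_k$.*

*Proof.* Let the gap be $[\theta,\theta+D]$, and call $x_k\pm\pi/2$ the *cuts*. Put $\tau=sA_k$. By (5), $|\tau|\lesssim\eta_k$, which bounds $|\Delta|$. For the second moment there are four cases.

1. A cut lies in the gap, farther than $C\eta_k$ from both ends. This has probability $D/\pi+O(\min(D,\eta_k))$. One neuron rests, and the other moves by $(1+o(1))|\tau|$.
2. A cut lies in the gap within $C\eta_k$ of an end. This contributes $O(\eta_k^2\min(D,\eta_k))$.
3. A cut lies outside the gap within $C\eta_k$ of an end. This has probability $O(\eta_k)$. Since $\Phi_\tau$ is $2$-Lipschitz on the active arc, $|\Delta|\lesssim\min(D,\eta_k)$.
4. Otherwise neither neuron is caught, both are on the same side of the cuts, and $|\Delta|\lesssim\eta_kD$.

This proves (a). For $k\ge k_0$ we have $\tau=s\eta_k(\xi_k+o(1))$, which gives the asymptotic formula in (c).

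The positive and negative parts of $\xi_k$ have mean at least $\sigma^2/2$ and are bounded by $1$. So each event $\pm s\xi_k\ge\sigma^2/4$ has probability at least $\sigma^2/4$. On the first, a cut in the gap forces $\Delta\gtrsim\eta_k$, which completes (c). On the second, every active neuron of sign $s$ within $\sigma^2\eta_k/16$ of a cut is caught, which gives (d).

For (b), condition on $\xi_k$ and write $x=x_k$. With $\Psi(\psi,\tau)=\Phi_\tau(\psi)-\psi$,

$$\Delta=\Psi(\theta+D-x,\tau)-\Psi(\theta-x,\tau),\qquad\partial_\tau\Psi=\varphi'(\Phi_\tau(\psi)).$$

First replace $\tau$ by $\tau^\circ(x)=s\eta_k(\xi_k-e_k(x))$. Changing variables separately in the two terms shows that the mean over $x$ is

$$\int_{\mathbb T}\big[\Psi(\psi,\tau^\circ(\theta+D-\psi))-\Psi(\psi,\tau^\circ(\theta-\psi))\big]\,d\psi .$$

Write the difference as an integral of the derivative in $\theta$. We have $\|(\tau^\circ)'\|\lesssim\eta_k\Lambda^6$ by (7), and

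$$\int_{\mathbb T}\sup_{|\tau|\le C\eta}|\varphi'(\Phi_\tau(\psi))-\varphi'(\psi)|\,d\psi\lesssim\eta .$$

The mean is therefore

$$-s\eta_k\int_\theta^{\theta+D}(\varphi''*e_k)(\vartheta)\,d\vartheta+O(\eta_k\eta\Lambda^6D)=-s\eta_kD\,(\varphi''*e_k)(a)+O(\eta_k\Lambda^6dD),$$

where $d\vartheta$ is length measure. The error is $O(\eta_k\varepsilon D)$.

It remains to restore $\tau=\tau^\circ(x)+O(\eta_k\varepsilon)$. The function $\psi\mapsto\partial_\tau\Psi$ is $2$-Lipschitz apart from jumps at $\pm p(\tau)$, where $p(\tau)=2\arctan e^{\min(\tau,0)}$ is $1$-Lipschitz. Fix $|t|\le C\eta_k\varepsilon$. At $\tau=\tau^\circ(x)+t$ we have $|\partial_\tau\Delta|\lesssim D$, unless $x\pm p(\tau^\circ(x)+t)$ lies in the gap. These two circle maps have slope at least $1/2$, so the exception has probability $O(D)$. Since $|\partial_\tau\Delta|\le2$ always, integrating over $t$ bounds the change in the mean by $O(\eta_k\varepsilon D)$. ∎

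*Proof of Theorem 2.* Set $b_k=0$ once the gap has closed. Define $X_k=D_k/\prod_{i<k}(1+b_i)$ for $k\le\min(T,N)$, and freeze it after $T$. This is a nonnegative martingale. By (15), $N\eta\varepsilon=1/L$ and $N\eta^2\to0$, the products are uniformly $1+o(1)$. So the increments and conditional variances of $X$ obey Lemma 3(a) and (c), with $X_k$ in place of $D$. Write $H_*=1/(\eta^2N)$.

**Step 1: A rough bound.** We claim that for $k_0\le j<k\le N$,

$$\mathbb E_j\big[\min(1,X_k/\eta)\,[\![T>k]\!]\big]\lesssim\frac{X_j}{\sum_{j\le i<k}\eta_i^2}. \tag{16}$$

Define $\beta_k=1/\eta$ and $\beta_i=\beta_{i+1}-c'\eta_i^2\beta_{i+1}^2$, with $c'>0$ small. For $j\le i<\min(k,T)$, the quantity $\beta_{i+1}|X_{i+1}-X_i|$ is bounded. The lower bound on the variance then gives

$$\mathbb E_ie^{-\beta_{i+1}X_{i+1}}\ge e^{-\beta_{i+1}X_i}\big(1+2c'\beta_{i+1}^2\eta_i^2X_i\big)\ge e^{-\beta_iX_i}.$$

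Thus $(1-e^{-\beta_iX_i})[\![T>i]\!]$ is a supermartingale. Since $1/\beta_i\ge1/\beta_{i+1}+c'\eta_i^2$, inequality (16) follows.

**Step 2: Small gaps close.** Fix $0<\delta<1/4$, and put $j_m=\lfloor(1-m\delta)N\rfloor$ for $m=1,2,3$. Before $j_1$, the step size is at least $\delta\eta$.

Condition on the first $j_2$ samples. By the maximal inequality, the probability that the gap exceeds $c\delta\eta$ at some time in $[j_2,T)$ is at most $C_\delta\min(1,X_{j_2}/\eta)$. By Lemma 3(d), the probability that it instead stays in $(0,c\delta\eta]$ until $j_1<T$ is at most $e^{-c_\delta\eta N}\le H^{-2}$. Applying (16) between $j_3$ and $j_2$ gives

$$\mathbb P(D_N>0)\le\mathbb E\min(1,C_\delta H_*X_{j_3})+2H^{-2}. \tag{17}$$

**Step 3: The Laplace transform.** Fix $\kappa>0$ and $j\in\{j_3,N\}$, and now define

$$\frac1{\beta_k}=\frac1{\kappa H_*}+\frac{\sigma^2}{2\pi}\sum_{k\le i<j}\eta_i^2 .$$

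Then $\beta_k\eta\le\kappa/(\eta N)\to0$. For $k<\min(j,T)$, let $V_k$ be the conditional variance of $X_{k+1}$. We have

$$\log\mathbb E_ke^{-\beta_{k+1}X_{k+1}}=-\beta_{k+1}X_k+(\tfrac12+o(1))\,\beta_{k+1}^2V_k,$$

$$\beta_k=\beta_{k+1}-(1+o(1))\frac{\sigma^2}{2\pi}\eta_k^2\beta_{k+1}^2 .$$

For $k\ge k_0$, Lemma 3(c) therefore bounds the drift of $e^{-\beta_kX_k}$ in absolute value by

$$C_\kappa H_*^2\eta^2\big(o(1)X_k+\min(X_k,\eta)\big).$$

Sum the expectations over $k$. The first term contributes $o(H_*D_0)$, since $\mathbb EX_k=D_0$. By (16),

$$\mathbb E\big[\min(X_k,\eta)[\![T>k]\!]\big]\lesssim \frac{D_0}{\eta(k-k_0)}\qquad(k>k_0).$$

So the second term contributes $O_\kappa(H_*D_0\log N/(\eta N))=o(H_*D_0)$. The steps $k\le k_0$ contribute $o(H_*D_0)$ by Lemma 3(a). The steps after $T$ contribute at most $\mathbb P(T\le N)\le H^{-2}$. Since $\beta_0D_0\lesssim\kappa H_*/N\to0$, we conclude that

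$$\mathbb E\big(1-e^{-\kappa H_*X_j}\big)=\beta_0D_0+o(H_*D_0). \tag{18}$$

**Step 4: Matching bounds.** With $j=N$, the left side of (18) is at most $\mathbb P(D_N>0)+H^{-2}$. With $j=j_3$, concavity gives

$$1-e^{-\kappa x}\ge(1-e^{-\kappa/C_\delta})\min(1,C_\delta x),$$

so (18) bounds the right side of (17) from above. Let $N\to\infty$, then $\kappa\to\infty$, then $\delta\to0$. The two bounds give

$$\mathbb P(D_N>0)=(1+o(1))\,\frac{2\pi D_0}{\sigma^2\sum_k\eta_k^2}.$$

Sum over the $H$ gaps, using $HD_0=4\pi$ and $\sum_k\eta_k^2\sim\eta^2N/3$. ∎

### 3.4 Generalization without Early Stopping

*Proof of Theorem 3.* Let $\|\cdot\|_N$ and $\langle\cdot,\cdot\rangle_N$ be the empirical norm and inner product, and put $\mu_m=m\log N/N$. We claim that with probability at least $1-1/N$, for all $m\ge1$ and $f\in\mathcal G_m$,

$$|\langle\xi,f-f^*\rangle_N|\le C\sqrt{\mu_m}\,\|f-f^*\|_N,\qquad\|\bar f-f^*\|_{L^2}\le2\|\bar f-f^*\|_N+C\sqrt{\mu_m}. \tag{19}$$

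For each $f\in\mathcal G_m$, the circle splits into $O(m)$ arcs on which both $f$ and $\bar f$ lie in $\operatorname{span}(1,\cos,\sin)$. So on any $2N$ points, their vectors of values lie in a union of $N^{O(m)}$ subspaces of dimension $O(m)$.

For the first inequality, condition on the inputs and add $f^*$ to each subspace. Apply Hoeffding's inequality on a $\frac12$-net of each unit sphere, and take a union bound.

For the second, use [18, Theorem 11.2]. It states that, for a class of functions bounded by $b$, the probability that some member has $\|g\|_{L^2}>2\|g\|_N+t$ is at most $3e^{-Nt^2/(288b^2)}$ times the expected empirical $L^2$ covering number at radius $\sqrt2t/24$ on $2N$ points. Here $b=2$, and the subspace description bounds that covering number by $N^{O(m)}$ for $t\ge1/N$. With $C$ large, the failure probabilities sum over $m$ to at most $1/N$. This proves (19).

Since $2(\ell(f)-\ell(f^*))=\|f-f^*\|_N^2-2\langle\xi,f-f^*\rangle_N$, the first inequality in (19) gives

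$$\tfrac14\|f-f^*\|_N^2-C\mu_m\le\ell(f)-\ell(f^*)\le\|f-f^*\|_N^2+C\mu_m .$$

Take $m=H_{\rm eff}$. Use the lower bound for $f$ and the upper bound for $f_N$. Clipping can only decrease the error, so the second inequality in (19) yields

$$\|\bar f-f^*\|_{L^2}^2\le32\big(\ell(f)-\ell(f_N)\big)_++32\|f_N-f^*\|^2+C\,\frac{H_{\rm eff}\log N}N .$$

The left side is always at most $4$, so the exceptional events contribute $O(1/N)$ to the expectation. Theorems 1 and 2 finish the proof, since $\Lambda^8N^{-2/3}\le\alpha^4N^{-4/3}$. ∎

*Proof of Corollary 1.* Given the residuals, the gradient of any minibatch loss with respect to $(w_i,v_i)$ is the same function of $(w_i,v_i)$ for every neuron, and it is positively homogeneous of degree one. Hence a relation $(w_i,v_i)=c\,(w_j,v_j)$ with $c>0$ is preserved by every gradient step, with the same $c$. It is therefore also preserved under limits. All later iterates lie in $\mathcal G_{H_{\rm eff}}$, and Theorem 3 applies. By (2), the bound is at most $C\Lambda^{-3}\to0$. ∎

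## References

[1] J. Sahs, R. Pyle, A. Damaraju, J. Ortega Caro, O. Tavaslioglu, A. Lu, A. Patel. Shallow univariate ReLU networks as splines: initialization, loss surface, Hessian, & gradient flow dynamics. arXiv:2008.01772, 2020.

[2] F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, J. Bruna. Gradient dynamics of shallow univariate ReLU networks. NeurIPS, 2019.

[3] T. Hu, W. Wang, C. Lin, G. Cheng. Regularization matters: a nonparametric perspective on overparametrized neural network. AISTATS, 2021.

[4] N. Joshi, G. Vardi, N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. ICLR, 2024.

[5] I. Kuzborskij, C. Szepesvári. Learning Lipschitz functions by GD-trained shallow overparameterized ReLU neural networks. arXiv:2212.13848.

[6] D. Qiao, K. Zhang, E. Singh, D. Soudry, Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks: generalization by large step sizes. NeurIPS, 2024.

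[7] J. Latz. Analysis of stochastic gradient descent in continuous time. Statistics and Computing 31, 2021.

[8] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[9] W. Feller. Diffusion processes in genetics. Proceedings of the Second Berkeley Symposium, 1951.

[10] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

[11] E. Boursier, N. Flammarion. Simplicity bias and optimization threshold in two-layer ReLU networks. ICML, 2025.

[12] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.

[13] A. Shevchenko, V. Kungurtsev, M. Mondelli. Mean-field analysis of piecewise linear solutions for wide ReLU networks. JMLR 23, 2022.

[14] S. Liang, T. Jacobs, G. Montúfar. Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613, 2026.

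[15] C. J. Stone. Optimal global rates of convergence for nonparametric regression. Annals of Statistics 10, 1982.

[16] D. A. Freedman. On tail probabilities for martingales. Annals of Probability 3, 1975.

[17] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. Acta Mathematica 67, 1936.

[18] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.
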